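\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Wg}{Wg}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\wt}{wt}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}

\begin{document}
\title{The second eigenvalue modulus of the non-Hermitian Haar expander,\\ with relative error $\ln(N)/N$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the quantum channel $\cE$ that averages the conjugations by $d\ge2$ independent Haar unitaries of dimension $N$. We prove that $\EE\big|\sqrt d\,|\lambda_2(\cE)|-1\big|\le C\ln(N)/N$, where $C$ depends on neither $d$ nor $N$. Timhadjelt proved the upper bound with error $\ln(N)/N^{1/12}$ and left the lower bound open. Among estimates that are uniform in $d$, ours is optimal up to a factor $\sqrt{\ln N}$. The proof runs the trace method with powers proportional to $N$. It rests on a count of the terms of the Weingarten expansion that uses the mirror symmetry between the two traces of a word and of its inverse.
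\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Notations}

We write $[n]=\{1,\dots,n\}$. The space $\mathrm M_N(\mathbb C)$ carries the scalar product $\langle A,B\rangle=\Tr(AB^*)$, and $\Pi$ is the orthogonal projection onto $\mathbb C\,\Id$. For an operator $\mathcal T$ on a finite dimensional Hilbert space, $\lambda_1(\mathcal T),\lambda_2(\mathcal T),\dots$ are its eigenvalues in order of decreasing modulus, and $s_1(\mathcal T)\ge s_2(\mathcal T)\ge\cdots$ are its singular values. Its operator norm is $\|\mathcal T\|$ and its Hilbert--Schmidt norm is $\|\mathcal T\|_2$.

For a permutation $\omega$ of $n$ points, $\#\omega$ is the number of cycles, fixed points included, and $|\omega|=n-\#\omega$. The letter $C$ stands for an absolute constant that may change from line to line.

\subsection{Quantum expanders and previous results}

The iterates of a quantum channel forget their input at the asymptotic rate $|\lambda_2|$. A quantum expander is a channel with few Kraus operators for which this rate stays away from $1$ as the dimension grows. Hastings \cite{Has} proposed the model
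\begin{equation}\label{defE}
\cE(A)=\frac1d\sum_{s=1}^dU(s)^*A\,U(s),\qquad A\in\mathrm M_N(\mathbb C),
\end{equation}
where the $U(s)$ are independent Haar unitaries. He determined the limit of $|\lambda_2|$ for the Hermitian version of the model, by iterating Schwinger--Dyson equations on words of length about $N^{2/15}$. Bounds that are sharp up to a constant factor were later found for this and other models \cite{Pis,LY}.

For the non-Hermitian channel \eqref{defE}, the relevant value is
\[
\rho_d=\frac1{\sqrt d}.
\]
When $d$ is fixed, the strong convergence theorem of Bordenave and Collins \cite{BC} gives $|\lambda_2(\cE)|\le\rho_d+o(1)$. Quantitative forms of strong convergence appear in \cite{MdlS,CGvH}. In particular, Chen, Garza-Vargas and van Handel \cite[Theorem 1.5]{CGvH} bound the norm of a polynomial in Haar unitaries with error $N^{-1/2+o(1)}$. Their constants depend on the degree of the polynomial and on the number of matrices, and both have to grow in our problem.

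The closest result to ours is the main theorem of Timhadjelt \cite{Tim}. Adapting the method of Hastings, she proved that for every sequence $d=d_N$, and for $m$ of order $N^{1/12}$,
\begin{equation}\label{old}
\EE|\lambda_2(\cE)|\le\EE\big(s_2(\cE^m)^2\big)^{1/2m}\le\rho_d\Big(1+C\frac{\ln N}{N^{1/12}}\Big).
\end{equation}
She also bounded $s_2(\cE^m)^{1/m}$ from below for logarithmic $m$, and pointed out that this does not control the distance from $|\lambda_2(\cE)|$ to $\rho_d$. For some random directed graphs, lower bounds on the second eigenvalue were obtained recently by Coste and Zhu \cite{CZ} through the Brown measure, and by Bordenave and Zhu \cite{BZ} through the fluctuations of traces of high powers.

\subsection{Model, main theorem and optimality}

Throughout the paper $N\ge2$ and $d\ge2$ are arbitrary integers, and $\cE$ is given by \eqref{defE}. No relation between $d$ and $N$ is assumed unless it is stated.

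\begin{thm}\label{main}
There is an absolute constant $C$ such that
\[
\EE\left|\frac{|\lambda_2(\cE)|}{\rho_d}-1\right|\le C\,\frac{\ln N}{N}.
\]
\end{thm}

The two sides are proved separately. The first replaces the exponent $1/12$ in \eqref{old} by $1$.

\begin{thm}\label{upper}
There are absolute constants $\kappa,C>0$ such that for $1\le m\le\kappa N$,
\begin{equation}\label{HS}
\Big|\rho_d^{-2m}\,\EE\|\cE^m-\Pi\|_2^2-(N^2-1)\Big|\le Cm^3 .
\end{equation}
Moreover, for $m=\max(1,\lfloor\kappa N\rfloor)$,
\begin{equation}\label{new}
\EE|\lambda_2(\cE)|\le\EE\big(s_2(\cE^m)^2\big)^{1/2m}\le\rho_d\Big(1+C\frac{\ln N}{N}\Big).
\end{equation}
\end{thm}

\begin{cor}\label{tail}
With $\kappa$ as in Theorem \ref{upper}, for all $\varepsilon>0$,
\[
\PP\big(|\lambda_2(\cE)|\ge\rho_d(1+\varepsilon)\big)\le CN^3e^{-\kappa N\ln(1+\varepsilon)}.
\]
\end{cor}

The second side is a lower bound on the eigenvalue itself, at the same scale.

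\begin{thm}\label{lower}
There is an absolute constant $C$ such that for all $u\ge1$,
\[
\PP\Big(|\lambda_2(\cE)|\le\rho_d\Big(1-u\frac{\ln N}{N}\Big)\Big)\le\frac C{u^2}+\frac CN .
\]
\end{thm}

The next two lemmas measure the room that is left.

\begin{lem}\label{opt1}
There is a sequence $(D_N)$ such that, whenever $d=d_N\ge D_N$,
\[
\frac N{\sqrt{\ln N}}\Big(\frac{|\lambda_2(\cE)|}{\rho_d}-1\Big)\longrightarrow\frac1{\sqrt2}\qquad\text{in probability as }N\to\infty .
\]
\end{lem}

\begin{lem}\label{opt2}
If $m\ge25Nd$, then $\EE\big(s_2(\cE^m)^2\big)^{1/2m}\ge4/5$.
\end{lem}

By Lemma \ref{opt1}, no bound that is uniform in $d$ can improve Theorem \ref{main} by more than a factor of order $\sqrt{\ln N}$. Since $\rho_d<0.71$, Lemma \ref{opt2} shows that for each fixed $d$ the range of $m$ in Theorem \ref{upper} is optimal up to a constant. We do not close the gap $\sqrt{\ln N}$, and we do not prove that the rate in Theorem \ref{main} is nearly optimal for a fixed $d$.

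\subsection{Proof of Lemma \ref{opt1} and Lemma \ref{opt2}}

For a unitary $W$, let $V(W)$ be the restriction of $A\mapsto W^*AW$ to the traceless matrices. It is a unitary operator with trace
\[
\chi(W)=|\Tr W|^2-1 .
\]
We set $X=d^{-1/2}\sum_sV(U(s))$ and denote its spectral radius by $r$. The channel $\cE$ is the orthogonal sum of the identity on $\mathbb C\,\Id$ and of the contraction $\rho_dX$. Hence
\begin{equation}\label{dictionary}
|\lambda_2(\cE)|=\rho_d\,r,\qquad s_2(\cE^m)=\rho_d^m\|X^m\|,\qquad\|\cE^m-\Pi\|_2=\rho_d^m\|X^m\|_2 .
\end{equation}

\begin{proof}[Proof of Lemma \ref{opt1}]
Put $n=N^2-1$. In an orthonormal basis of traceless Hermitian matrices, the $V(U(s))$ are independent real $n\times n$ matrices. The adjoint representation is irreducible and nontrivial. By Schur orthogonality, the entries of $V(U(s))$ are therefore centered and uncorrelated, with variance $1/n$. For fixed $N$ and $d\to\infty$, the central limit theorem shows that $\sqrt nX$ converges in law to a matrix of independent standard real Gaussians. So $\sqrt n\,r$ converges in law to the spectral radius $R_n$ of that matrix.

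Let $a_n=\ln\big(n/(2\pi(\ln n)^2)\big)$. Rider and Sinclair \cite[Theorem 1.1]{RS} proved that $\sqrt{4a_n}\,\big(R_n-\sqrt n-\sqrt{a_n/4}\big)$ converges in law. Since $a_n\sim2\ln N$, the variable $N(R_n/\sqrt n-1)/\sqrt{\ln N}$ tends to $1/\sqrt2$ in probability. Choose $D_N$ so that, for $d\ge D_N$, its law is within L\'evy distance $1/N$ of the law of $N(r-1)/\sqrt{\ln N}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{opt2}]
Let $e_1$ be the first basis vector and $f=\langle(\cE^m-\Pi)(e_1e_1^*),e_1e_1^*\rangle$. Then $|f|\le s_2(\cE^m)$, and $f$ is a polynomial of degree at most $2m$ in the entries of the $U(s)$ and their conjugates.

Given its first column $x_s$, the matrix $U(s)$ has the law of $(x_s,Q_sK_s)$. Here $K_s$ is Haar of dimension $N-1$ and $Q_s$ is an isometry with $Q_sQ_s^*=\Id-x_sx_s^*$. Consider a monomial with $j$ entries of $Q_sK_s$ and $j'$ conjugate entries. Its average over $K_s$ vanishes if $j\ne j'$. If $j=j'$, Schur--Weyl duality shows that it is a fixed linear combination of products of $j$ entries of $Q_sQ_s^*$. The average $\tilde f(x_1,\dots,x_d)$ of $f$ over the $K_s$ thus belongs to the space $\mathcal P$ of polynomial functions of degree at most $2m$ on a product of $d$ unit spheres of $\mathbb R^{2N}$. Also $\tilde f(e_1,\dots,e_1)=1-1/N\ge1/2$.

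The space $\mathcal P$ is invariant under rotations of the spheres. For an orthonormal basis $(\phi_j)$ of $\mathcal P$, the function $\sum_j|\phi_j|^2$ is therefore constant and equal to $\dim\mathcal P$. The Cauchy--Schwarz and Jensen inequalities give
\[
\tfrac14\le\dim\mathcal P\cdot\EE|\tilde f|^2\le\dim\mathcal P\cdot\EE\, s_2(\cE^m)^2 .
\]
For $m\ge25Nd$ we have $\dim\mathcal P\le\binom{2m+2Nd}{2Nd}\le\big(e(1+\frac m{Nd})\big)^{2Nd}\le(3/2)^m$. Finally $2^{-1/m}\sqrt{2/3}\ge4/5$, because $m\ge100$.
\end{proof}

\section{Trace method and Weingarten expansion}

\subsection{Strategy}

For $v\in[d]^m$ put $U(v)=U(v_1)\cdots U(v_m)$. We study the two real random variables
\begin{equation}\label{traces}
\|X^m\|_2^2=d^{-m}\sum_{v,w\in[d]^m}\chi\big(U(v)U(w)^*\big),\qquad
T_m:=\Tr X^m=d^{-m/2}\sum_{v\in[d]^m}\chi(U(v)).
\end{equation}
They control $r$ from both sides:
\begin{equation}\label{sandwich}
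N^{-2}|T_m|\le r^m\le\|X^m\|\le\|X^m\|_2 .
\end{equation}
When $m$ is proportional to $N$, a polynomial factor in \eqref{sandwich} changes $r$ only by $O(\ln(N)/N)$. We need a polynomial bound on $\EE\|X^m\|_2^2$, and we need to know that the $T_m$ are unlikely to be all small. The latter will follow from their nearly Gaussian behaviour. Deducing a lower bound from the fluctuations of high traces is also the strategy of \cite{BZ}.

Assume Theorems \ref{upper} and \ref{lower} for the moment.

\begin{proof}[Proof of Theorem \ref{main}]
Take $m$ as in \eqref{new}, so that $m\ge\kappa N/2$. Then
\[
1+\EE(r-1)_+\le(1+\EE r^{2m})^{1/2m}\le2^{1/2m}\Big(1+C\frac{\ln N}N\Big),
\]
and so $\EE(r-1)_+\le C\ln(N)/N$. By Theorem \ref{lower},
\[
\EE(1-r)_+=\frac{\ln N}N\int_0^{N/\ln N}\PP\Big(r\le1-u\frac{\ln N}N\Big)\,du\le(1+C)\frac{\ln N}N+\frac CN .\qedhere
\]
\end{proof}

\subsection{Overview of the proofs}

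Each position of a word $W$ appears twice in $|\Tr W|^2$, once in $\Tr W$ and once in its mirror image $\Tr W^*$. The expectation is a sum over ways of gluing these letters, and a gluing of order $k$ comes with a factor $N^{-k}$. The order is minus the Euler characteristic of a surface, as in \cite{MP}. To reach words of length $L\asymp N$, we must show that the gluings of order $k$ have total weight at most $(CL)^{k+O(1)}$, for every $k$.

We use the rung cancellation of Hastings \cite{Has}, which is also central in \cite{Tim}. After this cancellation, each position shares its Kraus index with at least one other position. The best case is that of two positions glued to each other in both traces. Summing over the Kraus indices gives an exponential penalty in the number of other positions. So only the mirror symmetric stretches of a gluing can be long.

The main point is Lemma \ref{key}: there are at most $k+O(1)$ pairs of such stretches. Their lengths can be chosen in about $L^k/k!$ ways. Contracting long stretches, in the spirit of Feldheim and Sodin \cite{FS}, leaves about $C^kk!$ patterns. The two factorials cancel.

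\subsection{The Weingarten function and its Schwinger--Dyson equation}

Let $J_b=\sum_{a<b}(a\,b)\in\mathbb C[S_n]$ be the Jucys--Murphy elements. By \cite{Juc}, they commute, symmetric polynomials in them are central, and
\begin{equation}\label{jucys}
\prod_{b=1}^n(1+zJ_b)=\sum_{\omega\in S_n}z^{|\omega|}\,\omega .
\end{equation}
A \textbf{monotone walk} of length $q$ to $\omega$ is a factorization $\omega=(a_1\,b_1)\cdots(a_q\,b_q)$ with $a_j<b_j$ and $b_1\le\dots\le b_q$. Let $H_n(\omega,z)$ be the sum of $z^q$ over all monotone walks to $\omega$. For $|z|\le1/n$ this series converges absolutely, and
\[
\sum_\omega H_n(\omega,z)\,\omega=\prod_{b=1}^n(1-zJ_b)^{-1}.
\]
In particular $H_n(\cdot,z)$ is a class function. The Weingarten formula \cite{CS}, in the form given in \cite{MN}, states that for $U$ Haar of dimension $N\ge n$,
\begin{equation}\label{weingarten}
\EE\prod_{i=1}^nU_{a_ib_i}\overline{U_{a_i'b_i'}}=\sum_{\substack{\sigma,\tau\in S_n\\ a_i=a'_{\sigma(i)},\ b_i=b'_{\tau(i)}\ \forall i}}\Wg(\tau^{-1}\sigma),\qquad \Wg(\omega)=N^{-n}H_n(\omega,-1/N).
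\end{equation}

We need a bound on $H_n$ when $nz$ is a small constant. The recursion \eqref{SD} below was used for uniform Weingarten estimates by Collins and Matsumoto \cite{CM}. Solving such loop equations in a weighted supremum norm is an idea found in \cite{Cha,Nis}. The truncated weight chosen here reaches the range that we need.

\begin{lem}\label{walks}
If $0<z\le1/(20n)$, then $H_n(\id,z)\le1+200n^2z^2$, and $H_n(\omega,z)\le2(100z)^{|\omega|}$ for all $\omega\in S_n$.
\end{lem}

\begin{proof}
We omit $z$ from the notation. Multiplying the generating series by $1-zJ_n$ gives
\begin{equation}\label{SD}
H_n(\omega)=\mathbf 1_{\omega(n)=n}\,H_{n-1}(\omega)+z\sum_{a<n}H_n\big(\omega\,(a\,n)\big).
\end{equation}
Put $\psi(\ell)=\max(\ell^{-2},1/n)$. Let $\phi(\omega)$ be $(100z)^{|\omega|}$ times the product of $\psi$ over the cycle lengths of $\omega$. We have $\sum_{\ell\le n}\psi(\ell)\le3$, and $\psi(j)\le4\psi(\ell)$ for $j\ge\ell/2$. Hence $\sum_{0<j<\ell}\psi(j)\psi(\ell-j)\le24\psi(\ell)$ for $\ell\le n$.

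Let $\omega\neq\id$. After conjugation, $n$ lies in a cycle of length $\ell\ge2$. As $a$ runs over the other points of this cycle, the transposition $(a\,n)$ splits it into lengths $j$ and $\ell-j$, for $0<j<\ell$. Any other $a$ merges two cycles, which multiplies $\phi$ by at most $100zn$. Therefore
\[
z\sum_{a<n}\phi\big(\omega\,(a\,n)\big)\le\Big(\frac{24}{100}+100n^2z^2\Big)\phi(\omega)\le\frac12\phi(\omega).
\]
By \eqref{SD}, the maximum of $H_n/\phi$ cannot be attained at $\omega\neq\id$. Since $\phi(\id)=1$ and $\psi\le1$, we get $H_n(\omega)\le H_n(\id)(100z)^{|\omega|}$.

Now \eqref{SD} at the identity gives $H_n(\id)\le H_{n-1}(\id)+100nz^2H_n(\id)$. The same holds for all smaller values of $n$, so
\[
H_n(\id)\le(1-100nz^2)^{-n}\le(1-100n^2z^2)^{-1}\le1+200n^2z^2\le2 .\qedhere
\]
\end{proof}

\begin{lem}\label{maps}
Let $\gamma\in S_n$ and $j\ge0$. The number of $\pi\in S_n$ with $|\pi|+|\gamma\pi|=|\gamma|+j$ is at most $2\cdot200^n(40n)^j$.
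\end{lem}

\begin{proof}
Take $z=1/(40n)$. By \eqref{jucys}, the sum $\sum_\pi z^{|\pi|+|\gamma\pi|}$ is the coefficient of $\gamma$ in $\prod_b(1+zJ_b)^2$. The coefficients of $(1+y)^2$ are bounded by those of $(1-2y)^{-1}$. So the sum is at most $H_n(\gamma,2z)\le2(200z)^{|\gamma|}$. Divide by $z^{|\gamma|+j}$.
\end{proof}

\section{Coding the terms of the expansion}

This section is purely combinatorial.

\subsection{Frames and gluings}

\begin{defi}
A \textbf{frame} consists of $h$ oriented circles $I_a=\mathbb Z/L_a\mathbb Z$, with $L_a\ge2$, and of a sign $\epsilon_i\in\{+,-\}$ at each \textbf{position} $i\in I=I_1\sqcup\dots\sqcup I_h$. We put $L=|I|$. The \textbf{gaps} of $I_a$ are its $L_a$ edges $(i,i+1)$. We denote by $\beta$ the total number of gaps with $\epsilon_i\ne\epsilon_{i+1}$.

Over each position lie two \textbf{letters}, $i^+$ and $i^-$, and we write $\overline{i^\pm}=i^\mp$. The letter $i^{\epsilon_i}$ is called upper and the other one lower. The permutation $\gamma$ sends the upper letter of $i$ to the upper letter of $i+1$, and the lower letter of $i+1$ to the lower letter of $i$. A \textbf{corner} is a pair of letters $(x,y)$ with $y=\gamma x$. Over each gap lie two corners, $(x,y)$ and its \textbf{mirror image} $(\bar y,\bar x)$.
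\end{defi}

\begin{defi}
A \textbf{gluing} is a permutation $\pi$ of the $2L$ letters that changes the sign of every letter. It defines a permutation $\omega=\omega_\pi$ of $I$ by $\pi^2(i^+)=\omega(i)^+$. The \textbf{faces} of $\pi$ are the cycles of $\gamma\pi$, and a corner $(x,y)$ belongs to the face that contains $y$. The gluing is \textbf{reduced} if no face has length one. Its \textbf{order} is
\[
k(\pi)=2L-\#\pi-\#(\gamma\pi).
\]
\end{defi}

Since $\#\pi=\#\omega$, we have
\begin{equation}\label{order}
k(\pi)=|\omega|+L-\#(\gamma\pi)=|\omega|+\frac12\sum_{\text{faces }f}(\mathrm{length}(f)-2).
\end{equation}
So a reduced gluing satisfies $|\omega|\le k(\pi)\le2L$. The order is even, because $k(\pi)=|\pi|+|\gamma\pi|-2L$ has the parity of $|\gamma|=2L-2h$.

\begin{defi}
A position $i$ is \textbf{good} if there is $j\ne i$ such that $(i^+\,j^-)$ and $(i^-\,j^+)$ are cycles of $\pi$. Then $j$ is good too, and is called the \textbf{partner} of $i$. The other positions are \textbf{bad}, and $b(\pi)$ is their number. A letter $x$ is \textbf{regular} if $\pi^2x=x$.
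\end{defi}

Thus the position of $x$ is good exactly when $x$ and $\bar x$ are regular, $\pi\bar x=\overline{\pi x}$ and $\pi x\ne\bar x$.

\subsection{Segments and defects}

Fix a reduced gluing $\pi$ of order $k$. Writing out the equation $(\gamma\pi)^2y=y$, we see that
\begin{equation}\label{bigon}
\text{a corner $(x,y)$ is in a face of length two}\iff(\pi y,\pi^{-1}x)\text{ is a corner.}
\end{equation}
Call a corner $(x,y)$ \textbf{flat} if it is in a face of length two and both $x$ and $y$ are regular. Its \textbf{twin} $(\pi y,\pi x)$ is then the other corner of that face, and is also flat.

Consider a gap between two good positions, with corners $(x,y)$ and $(\bar y,\bar x)$. The pairs $(\pi y,\pi x)$ and $(\pi\bar x,\pi\bar y)$ are mirror images. So either both corners are flat or neither is. In the first case we call the gap a \textbf{link}.

The good positions and the links form a graph. Each component is either a whole circle, which we call \textbf{closed}, or a path, which we call a \textbf{segment}. A segment may be a single position. Circles that are not closed are \textbf{open}.

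\begin{lem}\label{partner}
The twin of a corner over a link lies over a link. The partner map sends each segment onto a different segment of the same length. It sends each closed circle isomorphically onto a closed circle, and if the two circles coincide it is the half-turn.
\end{lem}

\begin{proof}
The twins of the two corners over a link are flat, are mirror images, and lie between good positions. So they are the two corners over a link. The partner map is therefore an involutive automorphism of the graph of good positions and links. It fixes no position.

It fixes no link either. Otherwise, for a corner $(x,y)$ over that link, the twin $(\pi y,\pi x)$ would be $(x,y)$ or $(\bar y,\bar x)$. The first case gives $\gamma\pi y=y$ and the second gives $\pi y=\bar y$. Both are excluded.

An automorphism of a path fixes a vertex or an edge. An involutive automorphism of a cycle that fixes neither is the half-turn.
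\end{proof}

We denote the number of segments by $2g$.

\begin{lem}\label{key}
We have $g\le k+\beta/2$.
\end{lem}

\begin{proof}
A \textbf{defect} is either a letter that is not regular, or a corner in a face of length at least three. We show that there are at most $4k+2\beta$ defects, and at least $4g$.

\emph{Upper bound.} The permutation $\omega$ moves at most $2|\omega|$ positions, so at most $4|\omega|$ letters are not regular. The permutation $\gamma$ changes the sign of exactly $2\beta$ letters, so $\gamma\pi$ preserves the sign of exactly $2\beta$ letters. Each face of odd length contains one of these. Hence there are at most $2\beta$ faces of length three. We have $\ell\le2(\ell-2)$ for $\ell\ge4$, and $\ell=2(\ell-2)+1$ for $\ell=3$. By \eqref{order}, at most $4(k-|\omega|)+2\beta$ corners are defects.

\emph{Lower bound.} Each segment is followed on its circle by a \emph{junction}, which extends to the next segment (possibly the same one). A junction consists of $j\ge0$ bad positions and $j+1$ gaps. The $2g$ junctions are disjoint, so it suffices to find two defects over each.

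If $j=0$, the junction is a gap between good positions that is not a link. Its two corners have regular letters and are not flat. Both are defects.

Let $j\ge1$, and consider one of the two end gaps. Write its corners as $(x,y)$ and $(\bar y,\bar x)$, with $x$ over the good position and $y$ over the bad one. Suppose that neither is a defect. By \eqref{bigon}, both $(\pi y,\pi x)$ and $(\pi\bar x,\pi^{-1}\bar y)$ are corners. The mirror image of the first is $(\pi\bar x,\overline{\pi y})$. Comparing it with the second gives
\begin{equation}\label{mirror}
\pi^{-1}\bar y=\overline{\pi y}.
\end{equation}
Moreover $\pi y\ne\bar y$, since otherwise $\pi x=\gamma\bar y=\bar x$. If $y$ and $\bar y$ were both regular, their position would therefore be good. So one of them is a defect.

Each end of the junction thus provides a defect, over the end gap or over the adjacent bad position. This gives two distinct defects, except perhaps when $j=1$ and none of the four corners is a defect. In that case \eqref{mirror} holds at both ends, and at the second end the roles of $y$ and $\bar y$ are exchanged. Hence
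\[
\pi^{-1}\bar y=\overline{\pi y}\qquad\text{and}\qquad\pi\bar y=\overline{\pi^{-1}y}.
\]
So $y$ is regular if and only if $\bar y$ is regular. One of them is a defect, and therefore both are.
\end{proof}

\subsection{Encoding and counting the gluings}

From now on $\theta=2^{-1/6}$. Let $h\le8$ and $\beta\in\{0,2\}$. A family $\mathcal F$ of frames is \textbf{$(h,\beta,\Lambda)$-admissible} if each frame has $h$ circles of length at most $\Lambda$ and $\beta$ sign changes, and if distinct frames have distinct lists $(L_1,\dots,L_h)$.

\begin{prop}\label{count}
For every $(h,\beta,\Lambda)$-admissible family $\mathcal F$ and every $k\ge0$,
\[
\sum_{F\in\mathcal F}\ \sum_{\substack{\pi\text{ reduced gluing of }F\\ k(\pi)=k}}\theta^{b(\pi)}\le C^{k+1}\Lambda^{k+h+\beta/2}.
\]
\end{prop}

\begin{proof}
We may assume $k\le16\Lambda$, since $k\le2L$. We encode the pair $(F,\pi)$ in four steps.

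\emph{Step 1: closed circles and base gaps.} Record which circles are closed and how the partner map permutes them. There are at most $C$ choices. For two closed circles that are exchanged, record their common length and the isomorphism, which gives at most $2\Lambda^2$ choices. For a closed circle sent to itself, record its length. By Lemma \ref{partner}, this determines $\pi$ over the closed circles.

On each open circle, call the first gap that is not a link the \emph{base gap}, and record its index. In total, Step 1 has at most $C\Lambda^h$ outcomes. If no circle is open, the encoding is complete.

\emph{Step 2: cuts and shape.} We cut the following corners: those that are not flat, those over the base gaps, and the twins of the flat corners over the base gaps. By Lemma \ref{partner}, no cut lies over a link. Every uncut corner is flat and has an uncut twin. A corner that is not flat is a defect or contains a letter that is a defect. By the proof of Lemma \ref{key}, the number $n$ of cuts satisfies
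\[
n\le2(4k+2\beta)+4h\le8k+40 .
\]
Contract each segment to one marked position, and read each open circle from its base gap. We obtain $p=2g+b$ positions, where $b=b(\pi)$. The \emph{shape} is the list of these contracted circles, with their marks and their cuts.

Fix $\delta\in(0,1)$ with $(1+\delta)^4\theta<1$, and recall that $\binom pj\le\delta^{-j}(1+\delta)^p$. Given $b$, $g$ and $n$, the number of shapes is at most
\[
(p+1)^8\binom p{2g}\binom{2p}n\le C\delta^{-2g-n}(1+\delta)^{4(2g+b)}.
\]
Multiply by $\theta^b$ and sum over $b\ge0$, $g\le k+1$ and $n\le8k+40$. The shapes have total weight at most $C^{k+1}$.

\emph{Step 3: strands.} The cuts divide the cycles of $\gamma$ over the open circles into $n$ arcs of letters, which we call \emph{strands}. Let $\hat\gamma$ send each strand to the next one. The shape determines a numbering of the strands and the permutation $\hat\gamma$, and $\#\hat\gamma\le16$.

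A letter that is not regular is a strand by itself, and so is its image under $\pi$. If $(x_1,\dots,x_j)$ is a strand of regular letters, then $(\pi x_j,\dots,\pi x_1)$ is a strand, because uncut corners have uncut twins. It is a different strand: otherwise $\pi$ would have a fixed point (for odd $j$) or $\gamma\pi$ would have one (for even $j$). So $\pi$ induces a permutation $\hat\pi$ of the strands. The regular letters form $2$-cycles of $\pi$, and the strands of regular letters form $2$-cycles of $\hat\pi$. The remaining cycles of $\pi$ and $\hat\pi$ are the same. Hence
\[
\#\pi=\#\hat\pi+(2L-n)/2 .
\]
If $y$ is the first letter of a strand $S$, then $\gamma\pi y$ is the first letter of $\hat\gamma\hat\pi S$. The $2L-n$ uncut corners form faces of length two. Hence
\[
\#(\gamma\pi)=\#(\hat\gamma\hat\pi)+(2L-n)/2 .
\]
It follows that $|\hat\pi|+|\hat\gamma\hat\pi|=n+k=|\hat\gamma|+\#\hat\gamma+k$. We record $\hat\pi$. By Lemma \ref{maps}, the number of choices is at most
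\[
2\cdot200^n(40n)^{k+16}\le C^{k+1}k!\,.
\]

\emph{Step 4: lengths.} Each strand is a succession of items. An item is either a letter over a bad position, or the whole upper or lower side of a segment. By Lemma \ref{partner}, $\pi$ sends items to items, and it reverses their order along a strand. So the shape and $\hat\pi$ determine which segments are partners. We record one length for each of the $g$ pairs. These are positive integers with sum at most $8\Lambda$, so there are at most $(8\Lambda)^g/g!$ choices.

The data now give the length of every circle, and hence the frame $F$. The base gaps then locate the strands, and $\hat\pi$ gives $\pi$ on each of them. The encoding is therefore injective. By Lemma \ref{key}, the sum to be bounded is at most
\[
C^{k+1}\Lambda^h\max_{g\le k+\beta/2}\frac{k!}{g!}(8\Lambda)^g .
\]
If $g\le k$, then $k!/g!\le k^{k-g}\le(16\Lambda)^{k-g}$. If $g>k$, then $k!/g!\le1$. So the maximum is at most $(16\Lambda)^{k+\beta/2}$.
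\end{proof}

\section{Computations of traces}

\subsection{Diagrams and rung cancellations}

Fix a frame and a total order on $I$. Extend $U(1),\dots,U(d)$ to an infinite sequence of independent Haar unitaries. A \textbf{colouring} $c:I\to\{1,2,\dots\}$ defines the words
\[
W_a(c)=\prod_{i\in I_a}U(c_i)^{\epsilon_i},\qquad a\in[h],
\]
where $U^+=U$, $U^-=U^*$, and the product follows the circle. Let the letter $i^\pm$ stand for $U(c_i)^\pm$. Then the two cycles of $\gamma$ over $I_a$ spell $\Tr W_a$ and $\Tr W_a^*$.

\begin{defi}
A \textbf{diagram} is a pair $D=(\pi,t)$, where $\pi$ is a gluing and $t$ is a monotone walk on $I$ to $\omega_\pi$. If $t$ has length $q$, we set
\[
\val(D)=(-1)^qN^{\#(\gamma\pi)-L-q}=(-1)^qN^{-k(\pi)+|\omega_\pi|-q}.
\]
Join the positions of $x$ and $\pi x$ for each letter $x$, and join the two points of each transposition of $t$. The resulting components of $I$ are the \textbf{blocks} of $D$, and $B(D)$ is their number. A block of size one is a \textbf{rung}. The diagram is \textbf{compatible} with $c$ if $c$ is constant on each block.
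\end{defi}

The next statement is the rung cancellation of \cite{Has,Tim}, written for the Weingarten expansion and for several words.

\begin{prop}\label{rung}
If $L\le N$, then for every colouring $c$,
\[
\EE\prod_{a=1}^h\chi(W_a(c))=\sum_{\substack{D\text{ compatible with }c\\ D\text{ has no rung}}}\val(D),
\]
and the series converges absolutely.
\end{prop}

\begin{proof}
Absolute convergence follows from that of $H_L(\cdot,1/N)$. Expand the traces in $\prod_a|\Tr W_a|^2$ by giving each letter a row index. The column index of $x$ is the row index of $\gamma x$. Apply \eqref{weingarten} to each colour. The pairs $(\sigma,\tau)$ of colour preserving permutations of $I$ correspond to the colour preserving gluings through
\[
\pi(i^+)=\sigma(i)^-,\qquad\pi(\tau(i)^-)=i^+,
\]
and then $\omega_\pi=\tau^{-1}\sigma$. The constraints in \eqref{weingarten} say that the row index of $x$ equals the column index of $\pi x$. So the row index is constant on faces, which leaves $N^{\#(\gamma\pi)}$ choices. Monotone walks on the different colour classes merge in exactly one way into a monotone walk on $I$. Therefore
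\begin{equation}\label{full}
\EE\prod_a|\Tr W_a(c)|^2=\sum_{D\text{ compatible with }c}\val(D).
\end{equation}

For $R\subset I$, let $c^R$ be obtained from $c$ by giving distinct new colours to the points of $R$. The diagrams compatible with $c^R$ are those compatible with $c$ in which every point of $R$ is a rung. Conditionally on the unitaries with old colours, the words $W_a(c^R)$ with $I_a\cap R\ne\emptyset$ are independent Haar unitaries. Each of them satisfies $\EE|\Tr W_a(c^R)|^2=1$. By inclusion--exclusion and \eqref{full} for $c^R$, the sum over compatible diagrams with no rung equals
\[
\sum_{R\subset I}(-1)^{|R|}\,\EE\prod_{a:\,I_a\cap R=\emptyset}|\Tr W_a(c)|^2
=\EE\prod_a\Big(|\Tr W_a(c)|^2+\sum_{\emptyset\ne R\subset I_a}(-1)^{|R|}\Big).
\]
The last inner sum is $-1$.
\end{proof}

\begin{ex}
Take $W=U(1)^2$. The gluing $(1^+2^-)(1^-2^+)$ contributes $N^2/(N^2-1)$. The gluing $(1^+1^-)(2^+2^-)$ needs a nonempty walk to avoid rungs, and contributes $1/(N^2-1)$. The two gluings that are $4$-cycles contribute $-1/(N^2-1)$ each. The total is $1$, in agreement with $\EE|\Tr U^2|^2=2$.
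\end{ex}

\subsection{Summation over the colourings}

A diagram is compatible with exactly $d^{B(D)}$ colourings $c:I\to[d]$. In view of the normalization in \eqref{traces}, we set
\[
\wt(D)=d^{B(D)-L/2}.
\]

\begin{lem}\label{colours}
A diagram with no rung has $\wt(D)\le1$. If $L\le N/40$ and $\pi$ is reduced, then
\[
\sum_{t:\ (\pi,t)\text{ has no rung}}\wt(\pi,t)\,|\val(\pi,t)|\le2\,\theta^{b(\pi)}\Big(\frac{200}N\Big)^{k(\pi)} .
\]
\end{lem}

\begin{proof}
Let $D=(\pi,t)$ have no rung, and let $\nu$ be the number of positions in blocks of size at least three. Then $L-2B(D)\ge\nu/3$. Since $d\ge2$, we get $\wt(D)\le\theta^\nu\le1$.

Consider a block of size two that contains no transposition of $t$. The permutation $\omega_\pi$ fixes both of its points, so its four letters are regular. As $\pi$ must join the two positions, they are good. Hence $b(\pi)\le\nu+2q$, and $\wt(D)\le2^q\theta^{b(\pi)}$. By Lemma \ref{walks}, the sum is at most
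\[
\theta^{b(\pi)}N^{|\omega_\pi|-k(\pi)}H_L(\omega_\pi,2/N)\le2\,\theta^{b(\pi)}\,200^{|\omega_\pi|}N^{-k(\pi)} .
\]
We conclude with $|\omega_\pi|\le k(\pi)$.
\end{proof}

\begin{cor}\label{series}
There is an absolute constant $\kappa>0$ with the following property. If $\mathcal F$ is $(h,\beta,\Lambda)$-admissible, $\Lambda\le2\kappa N$ and $k_0\in\{0,2\}$, then $L\le N/40$ for each frame of $\mathcal F$, and
\[
\sum_{F\in\mathcal F}\ \sum_{\substack{D=(\pi,t)\text{ with no rung}\\ \pi\text{ reduced},\ k(\pi)\ge k_0}}\wt(D)\,|\val(D)|\le C\Lambda^{h+\beta/2}\Big(\frac\Lambda N\Big)^{k_0}.
\]
\end{cor}

\begin{proof}
We have $L\le16\kappa N$. By Lemma \ref{colours} and Proposition \ref{count}, the sum is at most $C\Lambda^{h+\beta/2}\sum_{k\ge k_0}(C\Lambda/N)^k$. Choose $\kappa\le1/640$ so that the ratio of this series is at most $1/2$.
\end{proof}

This value of $\kappa$ is used in the rest of the paper.

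\section{Proof of Theorem \ref{upper} and Corollary \ref{tail}}

Let $1\le m\le\kappa N$. In the first sum of \eqref{traces}, the terms $v=w$ contribute $N^2-1$. If $v\ne w$, remove the longest common prefix and the longest common suffix. This does not change $\chi(U(v)U(w)^*)$. It leaves a pair $v',w'\in[d]^\ell$ with $\ell\ge1$, $v_1'\ne w_1'$ and $v'_\ell\ne w'_\ell$. Each such pair comes from exactly $(m-\ell+1)d^{m-\ell}$ pairs $(v,w)$. Thus
\begin{equation}\label{reduce}
\EE\|X^m\|_2^2-(N^2-1)=\sum_{\ell=1}^m(m-\ell+1)\,d^{-\ell}\sum_{\substack{v,w\in[d]^\ell\\ v_1\ne w_1,\ v_\ell\ne w_\ell}}\EE\,\chi\big(U(v)U(w)^*\big).
\end{equation}

Let $F_\ell$ be the frame with one circle that carries $\ell$ signs $+$ followed by $\ell$ signs $-$. The family $(F_\ell)_{\ell\le m}$ is $(1,2,2m)$-admissible. The inner sum in \eqref{reduce} runs over the colourings of $F_\ell$ in which the colour changes at both sign changes.

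Every diagram compatible with such a colouring has a reduced gluing. Indeed, if $\gamma\pi y=y$, then $\pi y$ and $y$ are consecutive letters with the same colour and opposite signs.

Apply Proposition \ref{rung} and take absolute values. Each diagram $D$ appears for at most $d^{B(D)}$ colourings, and $d^{-\ell}=d^{-L/2}$. By Corollary \ref{series} with $k_0=0$, the absolute value of \eqref{reduce} is at most $m\cdot Cm^2$. Together with \eqref{dictionary}, this proves \eqref{HS}.

For $m=1$ and every $N$ we have $\EE\|X\|_2^2=N^2-1$, because $U(s)U(s')^*$ is Haar when $s\ne s'$. So in all cases $m=\max(1,\lfloor\kappa N\rfloor)$ satisfies
\[
2m\ge\kappa N\qquad\text{and}\qquad\EE r^{2m}\le\EE\|X^m\|^2\le CN^3 .
\]
Since $(CN^3)^{1/2m}\le1+C\ln(N)/N$, Jensen's inequality gives \eqref{new}. Markov's inequality gives Corollary \ref{tail}.\qed

\section{Proof of Theorem \ref{lower}}

For an integer $M\ge8$, let $\mathcal M$ be the set of odd integers in $[M,2M)$. Let $(\xi_m)$ be independent standard real Gaussians. Traces of fixed words in Haar unitaries are asymptotically Gaussian \cite{MSS}. We need a Gaussian approximation for the sums $T_m$, at lengths up to a constant multiple of $N$.

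\begin{prop}\label{gauss}
For $h\le8$ and $8\le M\le\kappa N$,
\[
\sum_{m_1,\dots,m_h\in\mathcal M}\Big|\EE\prod_{a=1}^hT_{m_a}-\EE\prod_{a=1}^h\sqrt{m_a}\,\xi_{m_a}\Big|\le CM^h\Big(\frac{M^2}{N^2}+\frac1{M^2}\Big).
\]
\end{prop}

\begin{proof}
To $\mathbf m=(m_1,\dots,m_h)$ associate the frame with these circle lengths and with all signs $+$. These frames form an $(h,0,2M)$-admissible family. All their gluings are reduced, since $\gamma\pi$ changes every sign. By \eqref{traces} and Proposition \ref{rung},
\[
\EE\prod_aT_{m_a}=\sum_{D\text{ with no rung}}\wt(D)\val(D).
\]
The order is even. By Corollary \ref{series}, the diagrams of nonzero order contribute at most $CM^{h+2}/N^2$ in absolute value, after summation over $\mathbf m$.

Let $k(\pi)=0$. By \eqref{order}, $\omega_\pi=\id$ and all corners are flat. Thus $\pi$ is an involution, and $\pi(i^+)=j^-$ implies $\pi((i+1)^+)=(j+1)^-$. So $\pi$ is determined by the image of one upper letter on each circle, and there are at most $(16M)^h$ such gluings. By Lemma \ref{key} there are no segments, so each circle is closed or entirely bad.

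If some circle is bad, then $b(\pi)\ge M$. By Lemma \ref{colours}, these gluings contribute at most $2M^h(16M)^h\theta^M\le CM^{h-2}$ after summation over $\mathbf m$.

Otherwise all circles are closed. A circle of odd length has no half-turn. So $\pi$ matches the circles in pairs of equal length, with a rotation for each pair. Conversely, each such choice gives a gluing of order zero with all circles closed. By Wick's formula, the number of these gluings is
\[
G(\mathbf m)=\EE\prod_a\sqrt{m_a}\,\xi_{m_a},\qquad\text{and}\qquad\sum_{\mathbf m}G(\mathbf m)\le CM^h .
\]
For each of them, the empty walk gives a diagram with no rung and with $\wt=\val=1$. By Lemma \ref{walks}, the nonempty walks add at most $H_L(\id,1/N)-1\le CM^2/N^2$. Adding the three errors proves the proposition.
\end{proof}

Let $8\le M\le\kappa N$, and set
\[
Z=\frac1{M^2}\sum_{m\in\mathcal M}T_m^2,\qquad Z'=\frac1{M^2}\sum_{m\in\mathcal M}m\,\xi_m^2,\qquad\mu=\EE Z',\qquad\Delta=\frac{M^2}{N^2}+\frac1{M^2}.
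\]
Since $M/4\le|\mathcal M|\le M$, we have $1/4\le\mu\le2$. The variable $Z'-\mu$ is a sum of at most $M$ independent centered terms, each with $L^4$ norm at most $C/M$. Hence $\EE(Z'-\mu)^4\le C/M^2$. Proposition \ref{gauss} with $h=2j$ gives $|\EE Z^j-\EE (Z')^j|\le C\Delta$ for $1\le j\le4$. Therefore $\EE(Z-\mu)^4\le C\Delta$, and Markov's inequality gives $\PP(Z\le1/8)\le C\Delta$.

If $r\le N^{-2/M}$, then \eqref{sandwich} gives $|T_m|\le1$ for all $m\in\mathcal M$, so that $Z\le1/M\le1/8$. We have proved
\begin{equation}\label{smallball}
\PP\big(r\le N^{-2/M}\big)\le C\Big(\frac{M^2}{N^2}+\frac1{M^2}\Big).
\end{equation}

Now let $3/\kappa\le u\le\sqrt N$ and $M=\lceil2N/u\rceil$. Then $8\le2u\le M\le3N/u\le\kappa N$, and $N^{-2/M}\ge1-u\ln(N)/N$. By \eqref{smallball},
\[
\PP\Big(r\le1-u\frac{\ln N}N\Big)\le\frac C{u^2}.
\]
For $1\le u<3/\kappa$ the same bound holds after enlarging $C$. For $u>\sqrt N$, the probability is at most its value at $u=\sqrt N$, which is at most $C/N$. This proves Theorem \ref{lower}.\qed

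\begin{rem}
The proofs also cover the channel $A\mapsto\sum_sp_sU(s)^*AU(s)$, where $p$ is a probability vector with $\max_sp_s\le\eta\|p\|_2$ for some $\eta\in[2^{-1/2},1)$. Theorems \ref{main}, \ref{upper} and \ref{lower} hold with $\|p\|_2$ in place of $\rho_d$, and with constants that depend on $\eta$. Indeed, a block of size $j\ge2$ now contributes the factor $\sum_s(p_s/\|p\|_2)^j\le\eta^{j-2}$ to $\wt(D)$, with equality for $j=2$. Lemma \ref{colours} then holds with $\theta=\eta^{1/3}$, and the rest of the argument only uses $\theta<1$.
\end{rem}

\begin{thebibliography}{CGvH24}
\bibitem[BC24]{BC} C. Bordenave and B. Collins. Strong asymptotic freeness for independent uniform variables on compact groups associated to nontrivial representations. \emph{Invent. Math.} 237, 2024.
\bibitem[BZ26]{BZ} C. Bordenave and Y. Zhu. A second eigenvalue lower bound for the directed configuration model. arXiv:2611.07104.
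\bibitem[Cha19]{Cha} S. Chatterjee. Rigorous solution of strongly coupled $SO(N)$ lattice gauge theory in the large $N$ limit. \emph{Comm. Math. Phys.} 366, 2019.
\bibitem[CGvH24]{CGvH} C.-F. Chen, J. Garza-Vargas and R. van Handel. A new approach to strong convergence II. The classical ensembles. arXiv:2412.00593.
\bibitem[CM17]{CM} B. Collins and S. Matsumoto. Weingarten calculus via orthogonality relations: new applications. arXiv:1701.04493.
\bibitem[C\'S06]{CS} B. Collins and P. \'Sniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. \emph{Comm. Math. Phys.} 264, 2006.
\bibitem[CZ26]{CZ} S. Coste and Y. Zhu. The spectral edge of sparse directed Erd\H{o}s--R\'enyi graphs. arXiv:2609.18369.
\bibitem[FS10]{FS} O. Feldheim and S. Sodin. A universality result for the smallest eigenvalues of certain sample covariance matrices. \emph{Geom. Funct. Anal.} 20, 2010.
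\bibitem[Has07]{Has} M. B. Hastings. Random unitaries give quantum expanders. \emph{Phys. Rev. A} 76, 032315, 2007.
\bibitem[Juc74]{Juc} A. Jucys. Symmetric polynomials and the center of the symmetric group ring. \emph{Rep. Math. Phys.} 5, 1974.
\bibitem[LY23]{LY} C. Lancien and P. Youssef. A note on quantum expanders. arXiv:2302.07772.
\bibitem[MdlS24]{MdlS} M. Magee and M. de la Salle. Strong asymptotic freeness of Haar unitaries in quasi-exponential dimensional representations. arXiv:2409.03626.
\bibitem[MP19]{MP} M. Magee and D. Puder. Matrix group integrals, surfaces, and mapping class groups I: $U(n)$. \emph{Invent. Math.} 218, 2019.
\bibitem[MN13]{MN} S. Matsumoto and J. Novak. Jucys--Murphy elements and unitary matrix integrals. \emph{Int. Math. Res. Not.}, 2013.
\bibitem[M\'SS07]{MSS} J. Mingo, P. \'Sniady and R. Speicher. Second order freeness and fluctuations of random matrices II. Unitary random matrices. \emph{Adv. Math.} 209, 2007.
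\bibitem[Nis25]{Nis} R. Nissim. Preprint on large $N$ estimates for Weingarten functions, 2025.
\bibitem[Pis14]{Pis} G. Pisier. Quantum expanders and geometry of operator spaces. \emph{J. Eur. Math. Soc.} 16, 2014.
\bibitem[RS14]{RS} B. Rider and C. D. Sinclair. Extremal laws for the real Ginibre ensemble. \emph{Ann. Appl. Probab.} 24, 1621--1651, 2014.
\bibitem[Tim24]{Tim} S. Timhadjelt. Non-Hermitian expander obtained with Haar distributed unitaries. arXiv:2406.10029.
\end{thebibliography}
\end{document}
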